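\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{Wide-sense regeneration at the meeting time in\\ Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regenerative output analysis requires that regeneration times be identified in the simulated path. The standard method finds them at a rate given by a minorization constant $\eps$, which is often exponentially small in the dimension. We show that any explicit minorization, however weak, together with a conditionally simulable coupling of two copies of the sampler, identifies exact wide-sense regenerations of the unmodified chain. The mean tour length is at most a constant times the meeting time plus the lag of the minorization. The constant $\eps$ enters only through a factor $\log(1/\eps)$ in the auxiliary computation. Validity requires neither reversibility nor any bound on convergence or meeting times. Among simulation-based procedures the worst-case cost is optimal up to a constant, and without a coupling it is at least $1/\eps$. For the random scan Albert--Chib sampler on a $d$-dimensional family of designs, every two-step minorization gives exponentially long tours, while ours have the optimal order $\log d$.
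\end{abstract}

\section{Introduction}

Regeneration cuts the output of a Markov chain Monte Carlo (MCMC) algorithm into identically distributed tours that are independent or one-dependent. Standard errors can then be computed without a burn-in period or a batch size. Every Harris ergodic chain has such tours, and they underlie much of the limit theory of MCMC. To use them in a simulation, however, one must be able to see where they begin. We give a general method that does this exactly, and on the time scale on which two coupled copies of the sampler meet.

Let $\{X_t\}_{t\ge0}$ be a Markov chain with kernel $P$ and stationary distribution $\pi$. An $l$-step minorization is an inequality $P^l(x,\cdot)\ge h(x)Q(\cdot)$, where $0\le h\le1$ and $Q$ is a probability measure. We say that it is \emph{identified} by a binary variable $\delta$, computed from the first $l$ steps and additional randomness, if
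\begin{equation}\label{eq:ident}
{\Pr}_x(\delta=1,\ X_l\in E)=h(x)Q(E)\qquad\text{for all $x$ and all measurable $E$}.
\end{equation}
Computing $\delta$ on successive blocks of $l$ steps gives tours of mean length $l/\pi(h)$.

The construction goes back to Athreya and Ney (1978) and Nummelin (1978). Mykland et al.\ (1995) made it a simulation method by drawing $\delta$ with probability $h(X_0)Q(dX_l)/P^l(X_0,dX_l)$; see also Hobert et al.\ (2002) and Roy and Hobert (2007). This needs the $l$-step transition density, so in practice $l$ must be very small. But in a few steps a high-dimensional chain rarely forgets its starting point, and $\pi(h)$ is then tiny (Gilks et al., 1998; Qin and Hobert, 2021). Banerjee and Vats (2022) base their strong invariance principles on a general $l$-step minorization, and derive a two-step minorization for the random scan version of the sampler of Albert and Chib (1993). They report that it produces almost no regenerations, and ask for a better constant.

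Several ways around this difficulty are known. Brockwell and Kadane (2005) change the sampler by adding an artificial atom. Bertail and Cl\'emen\c{c}on (2006) estimate the transition density and obtain approximate regenerations. The closest work to ours is that of Lee et al.\ (2014), who replace the transition density by a Bernoulli factory. They require an atom that is reached from every state with a known probability $\eps$, and their cost is of order $1/\eps$. G\"obel et al.\ (2024) obtain a logarithmic overhead for the related problem of perfect sampling, on a finite state space and with a known mixing time.

Regenerations also occur when the chains started from \emph{all} states are seen to coalesce (Propp and Wilson, 1996; Wilson, 2000), but detecting this needs special structure. Couplings of \emph{two} chains are much easier to build, and are routinely used for diagnostics and unbiased estimation (Johnson, 1998; Glynn and Rhee, 2014; Jacob et al., 2020). A meeting of two chains is not a regeneration, since the law of the common value depends on both starting points. This is the distinction between pseudo-small and small sets (Roberts and Rosenthal, 2001).

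In Section~\ref{sec:main} we show how to thin the meetings of two chains so that \eqref{eq:ident} holds exactly. The identity holds whether or not the coupling is any good, and if the coupling is good then a constant fraction of the meetings is kept. To our knowledge, no earlier method identifies regenerations of a general sampler at this rate. We also prove that the cost is optimal in a simulation model. In Section~\ref{sec:app} we answer the question of Banerjee and Vats (2022). In general no improvement of the two-step constant can make regenerations frequent, while our method gives tours of logarithmic length for well-conditioned posteriors. Proofs are in the appendices.

\section{Definitions and main results}\label{sec:main}

\subsection{Minorization and coupling}

The state space $\X$ is a standard Borel space, and $\Vert\cdot\Vert_{TV}$ is the supremum of the difference over measurable sets. The chain is $\pi$-Harris ergodic if $\Vert P^n(x,\cdot)-\pi\Vert_{TV}\to0$ for every $x$. We assume that $P$ can be simulated. The method has two further inputs.

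\begin{assum}\label{ass:min}
There are an integer $m\ge1$, a known function $s:\X\to[0,1]$, and a distribution $\nu$ that can be sampled, such that $P^m(x,\cdot)\ge s(x)\nu(\cdot)$ for all $x$.
\end{assum}

Fix an integer $L\ge1$. Let $\PP_w$ be the law of a path $\gamma=(\gamma_0,\dots,\gamma_L)$ of the chain started at $w$, and let $\PP_\nu=\int\nu(dy)\PP_y$. A path may also record auxiliary variables, such as scan indices, proposals and uniforms.

\begin{assum}\label{ass:coup}
There is a measurable family of couplings $\overline{\PP}_{w,y}$ of $\PP_w$ and $\PP_y$ in which either path can be simulated given the other. That is, there are kernels $F$ and $G$ that can be sampled and satisfy, for all $w,y\in\X$,
\begin{equation}\label{eq:FG}
\overline{\PP}_{w,y}(d\gamma,d\omega)=\PP_y(d\omega)F(w,\omega;d\gamma)=\PP_w(d\gamma)G(y,\gamma;d\omega).
\end{equation}
\end{assum}

We say that the paths \emph{meet} if $\gamma_L=\omega_L$. Assumption~\ref{ass:coup} says nothing about how often they do. For a Markovian coupling it is enough to simulate one move of either chain given the move of the other, since $F$ and $G$ then follow by iteration. Common random numbers, maximal couplings with independent residuals, and reflection-maximal couplings all allow this. They are symmetric, so that one can take $F=G$.

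We measure cost in \emph{steps}. A transition of $P$ or a draw from $\nu$ is one step, and a draw from $F$ or $G$ is $L$ steps. A \emph{$u$-coin} is a source of independent Bernoulli$(u)$ variables, where $u$ need not be known.

\subsection{Identifying regenerations}

Put $l=m+2L$. For a fixed reference path $\omega$, let
\[
r(w,\omega)=F\bigl(w,\omega;\{\gamma:\gamma_L=\omega_L\}\bigr)
\]
be the probability that a chain from $w$ meets it. Define
\begin{align*}
A(x)&=\iint P^m(x,dw)\,\PP_\nu(d\omega)\,r(w,\omega),\\
B(\omega)&=\int\nu P^L(dw)\,r(w,\omega),\\
q(x,\omega)&=\int P^{m+L}(x,dw)\,r(w,\omega).
\end{align*}
These numbers are not computed. Each is the probability that a simulation of at most $l+1$ steps ends in a meeting, so a coin for each is available.

Suppose that the last $L$ steps of a block started at $x$ are coupled with a reference path $\omega\sim\PP_\nu$. On the event that they meet, $\omega$ has law $q(x,\omega)\PP_\nu(d\omega)$. To obtain \eqref{eq:ident} we thin this event, replacing $q(x,\omega)$ by a smaller function of product form. Fix $\eps\in(0,1/2]$ and set
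\[
N=\lceil18\log(1/\eps)\rceil,\qquad \varphi(u)=\Pr\{\mathrm{Binomial}(N,u)\ge5N/6\},
\]
\begin{equation}\label{eq:ab}
a(x)=\I\{s(x)\ge\eps\}\,\varphi(A(x)),\qquad b(\omega)=B(\omega)\,\varphi(B(\omega)).
\end{equation}
A $\varphi(u)$-coin is a vote among $N$ flips of a $u$-coin. Hence we also have a coin for
\[
p(x,\omega)=a(x)b(\omega)/4.
\]

\begin{lemma}\label{lm:key}
Under Assumptions~\ref{ass:min} and~\ref{ass:coup}, $p(x,\omega)\le q(x,\omega)/2$ for every $x$ and $\omega$.
\end{lemma}

This inequality is the main idea of the paper. If $A(x)$ and $B(\omega)$ are both large, then so is $q(x,\omega)$, and these two conditions can be tested separately. A test may be passed in error, but only with probability $\eps$. An error of that size is covered exactly by the weak minorization.

\begin{lemma}\label{lm:factory}
There is an algorithm that, given a $p$-coin and a $q$-coin with $q>0$ and $0\le p\le q/2$, returns a Bernoulli$(p/q)$ variable. Its expected number of flips is at most $72/q$.
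\end{lemma}

Bernoulli factories of this kind are known. Appendix~\ref{app:pre} proves Lemma~\ref{lm:key} and gives a self-contained construction for Lemma~\ref{lm:factory}.

\begin{algo}\label{alg}
The input is an observed block $X_0,\dots,X_l$. Let $x=X_0$ and $\gamma=(X_{m+L},\dots,X_l)$.
\begin{enumerate}
\item Draw $y\sim\nu$, and then $\omega\sim G(y,\gamma;\cdot)$.
\item If $\omega_L\ne X_l$, return $\delta=0$.
\item Otherwise, hold $x$ and $\omega$ fixed and use Lemma~\ref{lm:factory}, with fresh simulations for every flip, to return $\delta\sim\mathrm{Bernoulli}\{p(x,\omega)/q(x,\omega)\}$.
\end{enumerate}
\end{algo}

The algorithm only reads the MCMC output, so the sampler is unchanged. Running further chains conditionally on a given path is an idea of Fill (1998). Dividing by an intractable hitting probability with a Bernoulli factory is as in Lee et al.\ (2014), with the random path $\omega$ here taking the place of their atom.

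\subsection{Main results}

Let $\bar b=\int b\,d\PP_\nu$, and define
\begin{equation}\label{eq:hQ}
h(x)=\frac{\bar b}{4}\,a(x),\qquad Q(E)=\frac1{\bar b}\int\I\{\omega_L\in E\}\,b(\omega)\,\PP_\nu(d\omega).
\end{equation}
If $\bar b=0$, then $h=0$ and $Q$ may be chosen arbitrarily.

\begin{theorem}\label{thm:valid}
Let Assumptions~\ref{ass:min} and~\ref{ass:coup} hold, with any $L\ge1$ and any $\eps\in(0,1/2]$. For every starting point $x$, Algorithm~\ref{alg} uses at most $73Nl$ steps in expectation, and its output satisfies \eqref{eq:ident} with $h$ and $Q$ given by \eqref{eq:hQ}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Now apply Algorithm~\ref{alg} to each block $X_{kl},\dots,X_{(k+1)l}$, with independent auxiliary randomness, and call the resulting mark $\delta_k$. Let $T_1<T_2<\cdots$ be the times $(k+1)l$ with $\delta_k=1$. The $j$th tour is $(X_t:T_j\le t<T_{j+1})$, and its length is $\tau_j=T_{j+1}-T_j$. The quality of the coupling is measured by
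\[
\alpha=\iint\pi(dw)\,\nu(dy)\,\overline{\PP}_{w,y}(\gamma_L\ne\omega_L).
\]

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:valid}, let the chain be $\pi$-Harris ergodic, with any initial distribution.
\begin{enumerate}[(a)]
\item If $\pi(h)>0$, then every $T_j$ is finite almost surely. The marked process from $T_j$ onwards has the law of the marked chain started from $Q$, and is independent of $(T_1,\dots,T_j,X_0,\dots,X_{T_j-l})$. The tours are stationary and one-dependent. Their lengths are independent with mean $\mu=l/\pi(h)$, and the expected auxiliary cost of a tour is at most $73N\mu$.
\item We have $\pi(h)\ge\frac14\{\pi(s\ge\eps)-6\alpha\}_+(1-14\alpha)_+$. In particular, if $\pi(s\ge\eps)\ge1/2$ and $\alpha\le1/50$, then
\[
\mu\le15(m+2L),
\]
and the expected total cost per regeneration is $\mathcal O\{(m+L)\log(1/\eps)\}$, with an absolute constant.
\end{enumerate}
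\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Part (a) is wide-sense regeneration as in Glynn (2011). In part (b), $\eps$ may be the median of $s$ under $\pi$. For a coupling that keeps the chains together once they meet, $L$ may be the $98\%$ quantile of the meeting time from $\pi\otimes\nu$. Neither quantity has to be known. Both can be guessed from an independent pilot run, and a bad guess affects only the frequency of the regenerations. As with the classical method, observing many regenerations does not rule out an unvisited mode.
\end{remark}

\begin{remark}
The auxiliary work can be traded against the tour length. If each block is examined only with probability $1/N$, then $h$ becomes $h/N$. The expected overhead is then at most $73$ steps per MCMC step, and the mean tour length in (b) is at most $15Nl$. We have not optimized the constants, and make no claim about numerical performance.
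\end{remark}

We next show that the factor $\log(1/\eps)$ and the coupling are both needed. Take $m=1$ and $s\equiv\eps$. A \emph{procedure} is a randomized algorithm that reads a block of some fixed length $l$, calls simulation routines at arguments of its choice, and halts almost surely with an output $\delta$. It may depend on the parameters $\eps$ and $t$ below, but has no other access to the chain. It is \emph{valid} for a chain if \eqref{eq:ident} holds for some $h$ and $Q$. Its work per regeneration is
\[
W=\frac{l+\E_\pi(\text{number of calls})}{{\Pr}_\pi(\delta=1)}.
\]

\begin{theorem}\label{thm:lower}
Let $\X=[0,1]$.
\begin{enumerate}[(a)]
\item Let $t\ge2$ and $0<\eps\le t^{-6}$. Consider the class of chains with $P(x,\cdot)\ge\eps\nu(\cdot)$, equipped with a Markovian coupling that meets at each step with probability at least $1/t$ and then stays together. The routines sample $\nu$, $P$, and either move of the coupling given the other. Every procedure that is valid on this class has
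\[
\sup W\ge\frac t8\log(1/\eps),
\]
where the supremum is over the class. Algorithm~\ref{alg} with $L=\lceil4t\rceil$ has $\sup W=\mathcal O\{t\log(1/\eps)\}$.
\item Let $\nu$ be uniform, and let the only routines be those for $\nu$ and $P$. Suppose that every transition also reveals whether it came from the component $\eps\nu$. A procedure that is valid whenever $P(x,\cdot)\ge\eps\nu(\cdot)$ has $W\ge1/\eps$ for the independent sampler $P(x,\cdot)=\nu(\cdot)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Applications to MCMC}\label{sec:app}

\subsection{The random scan Albert--Chib sampler}

Consider probit regression with responses $y_i\in\{0,1\}$, covariates $x_i\in\mathbb R^d$, $i\le n$, and coefficient vector $\beta$. The prior is $\mathrm N(0,\Sigma_0)$ or flat. In the flat case we put $\Sigma_0^{-1}=0$ and assume that the posterior is proper. Let $D$ have rows $(2y_i-1)x_i^\top$, and set
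\[
\Lambda=D^\top D+\Sigma_0^{-1},\qquad\theta=\Lambda^{1/2}\beta,\qquad M=D\Lambda^{-1/2}.
\]
Then $\Vert M\Vert\le1$. After the signs of the latent variables are absorbed, the augmented posterior on $\mathbb R^d\times(0,\infty)^n$ is
\[
\pi(\theta,z)\propto\exp\bigl(-\Vert\theta\Vert^2/2-\Vert z\Vert^2/2+z^\top M\theta\bigr).
\]
At each step the sampler makes one of two updates, with probability $1/2$ each. It either draws $\theta\sim\mathrm N(M^\top z,I)$, or draws the $z_i$ independently from $\mathrm N((M\theta)_i,1)$ restricted to $(0,\infty)$. This chain is Harris ergodic.

A very crude minorization suffices. Consider a $\theta$-update followed by a $z$-update, and use $\Vert\theta-M^\top z\Vert^2/2\le\Vert\theta\Vert^2+\Vert M^\top z\Vert^2$. This gives Assumption~\ref{ass:min} with
\begin{equation}\label{eq:probitmin}
m=2,\qquad s(\theta,z)=2^{-2-d/2}e^{-\Vert M^\top z\Vert^2},\qquad\nu(d\theta,dz)=\mathrm N(d\theta;0,I/2)\,\pi(dz\mid\theta).
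\end{equation}

In the coupling, both chains update the same block. The $z$-updates use inverse distribution functions with common uniforms. The $\theta$-updates use common Gaussian noise if $\Delta=\Vert M^\top(z-z')\Vert>1/100$, and otherwise the reflection-maximal coupling (Bou-Rabee et al., 2020). This coupling is symmetric and satisfies Assumption~\ref{ass:coup}. Similar couplings of this sampler appear in Qin and Hobert (2022) and Ascolani and Zanella (2025). By Theorem~\ref{thm:valid}, Algorithm~\ref{alg} is valid for every data set.

Let $V(c)$ be the variance of $\mathrm N(c,1)$ restricted to $(0,\infty)$. The Hessian of $-\log\pi(\theta)$ is
\[
H(\theta)=I-M^\top\mathrm{diag}\{V((M\theta)_i)\}M.
\]

\begin{theorem}\label{thm:probit}
Suppose that $H(\theta)\succeq\kappa I$ for all $\theta$, where $\kappa\in(0,1]$. There are an absolute constant $C$ and explicit choices of $L$ and $\eps$ for which
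\[
\mu\le\frac C\kappa\log\frac{n+d}\kappa\qquad\text{and}\qquad N\le\frac{C(n+d)}\kappa.
\]
\end{theorem}

Since $V\le1$, a normal prior always allows $\kappa=1-\Vert M\Vert^2=1/\{1+\lambda_{\max}(D\Sigma_0D^\top)\}$. The tour length then has the same form as the mixing time bound of Ascolani and Zanella (2025) for the deterministic scan. For the $g$-prior, $\kappa=1/(1+g)$ for every design.

The next result uses the flat prior, as do Banerjee and Vats (2022). In the \emph{balanced layout}, $n=2d$, and each standard basis vector occurs twice as a covariate, once with each response.

\begin{theorem}\label{thm:layout}
Consider the balanced layout with the flat prior and $d\ge2$. There is an absolute constant $\rho\in(0,1)$ such that every minorization $P^l(x,\cdot)\ge h(x)Q(\cdot)$, with any $l\ge1$, satisfies
\begin{equation}\label{eq:small}
\pi(h)\le\sqrt2\exp(-d\rho^{2l}/16).
\end{equation}
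Thus the mean tour length is exponential in $d$ for every two-step minorization, and is at least a constant times $\log d$ for every minorization. Algorithm~\ref{alg} attains $\mu=\mathcal O(\log d)$, at an expected cost of $\mathcal O(d\log d)$ steps per regeneration.
\end{theorem}

Theorems~\ref{thm:probit} and~\ref{thm:layout} are proved in Appendix~\ref{app:probit}.

\subsection{Other samplers}

Since only $\log(1/\eps)$ matters, Assumption~\ref{ass:min} is often easy to meet. Let $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U$ is minimal at $0$ and has a $K$-Lipschitz gradient. The random walk Metropolis algorithm with proposal $\mathrm N(x,\sigma^2I)$ accepts a move to $y$ with probability at least $e^{-K\Vert y\Vert^2/2}$. The calculation that gave \eqref{eq:probitmin} now gives $m=1$ and
\[
s(x)=(2+K\sigma^2)^{-d/2}e^{-\Vert x\Vert^2/\sigma^2},\qquad\nu=\mathrm N\bigl(0,\sigma^2(2+K\sigma^2)^{-1}I\bigr).
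\]
Reflection-maximal proposals with a common acceptance uniform satisfy Assumption~\ref{ass:coup}.

For a second example, take the single-site random scan Gibbs sampler with $d$ coordinates, and suppose that its full conditionals satisfy $\pi_i(\cdot\mid x)\ge c_0\nu_i(\cdot)$. Since $d!/d^d\ge e^{-d}$, Assumption~\ref{ass:min} holds with $m=d$, $\nu=\bigotimes_i\nu_i$ and $s\equiv(c_0/e)^d$. Update the same site in both chains by a maximal coupling. Suppose that Dobrushin's condition holds in the form
\[
\sum_i\Vert\pi_i(\cdot\mid x)-\pi_i(\cdot\mid x')\Vert_{TV}\le(1-\zeta)\,\#\{i:x_i\ne x_i'\}.
\]
Each step then multiplies the expected number of disagreements by at most $1-\zeta/d$. So $L=\lceil d\zeta^{-1}\log(50d)\rceil$ gives $\alpha\le1/50$, and $\mu=\mathcal O\{d\zeta^{-1}\log(2d)\}$.

\subsection{Regenerative estimators}

Let $f$ be a $\pi$-integrable vector-valued function, and let $Z_j=\sum_{t=T_j}^{T_{j+1}-1}f(X_t)$. After $R$ tours, put
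\[
n_R=\sum_{j=1}^R\tau_j,\qquad\tilde f_R=\frac1{n_R}\sum_{j=1}^RZ_j,\qquad\hat Y_j=Z_j-\tau_j\tilde f_R,
\]
\[
\hat\Sigma_R=\frac1{n_R}\Bigl\{\sum_{j=1}^R\hat Y_j\hat Y_j^\top+\sum_{j=1}^{R-1}\bigl(\hat Y_j\hat Y_{j+1}^\top+\hat Y_{j+1}\hat Y_j^\top\bigr)\Bigr\}.
\]
Estimators of this type are discussed by Henderson and Glynn (2001) and Banerjee and Vats (2022). Note that $Z_j$ is centered here at $\tau_j\tilde f_R$ and not at the average tour sum. The following standard result now applies to tours that can be observed.

\begin{corollary}
In the setting of Theorem~\ref{thm:rate}(a), suppose that $\E\tau_1^2$ and $\E\Vert Z_1\Vert^2$ are finite. Let $Y_j=Z_j-\tau_j\pi(f)$ and $\Sigma=\mu^{-1}\E(Y_1Y_1^\top+Y_1Y_2^\top+Y_2Y_1^\top)$. As $R\to\infty$,
\[
\sqrt{n_R}\,\{\tilde f_R-\pi(f)\}\overset{d}{\to}\mathrm N(0,\Sigma)\qquad\text{and}\qquad\hat\Sigma_R\overset{a.s.}{\to}\Sigma.
\]
\end{corollary}

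\begin{proof}
The ergodic theorem for the chain gives $\tilde f_R\to\pi(f)$, and hence $\E Y_1=0$. The first limit follows from the central limit theorem for one-dependent sequences and $n_R/R\to\mu$. Also $R^{-1}\sum_{j\le R}\Vert\hat Y_j-Y_j\Vert^2=\Vert\tilde f_R-\pi(f)\Vert^2R^{-1}\sum_{j\le R}\tau_j^2\to0$ almost surely. By the Cauchy--Schwarz inequality we may replace $\hat Y_j$ by $Y_j$, and the strong law gives the second limit.
\end{proof}

\appendix

\section{Preliminary results}\label{app:pre}

Hoeffding's inequality, and Markov's inequality for the number of failures, give
\begin{equation}\label{eq:phi}
\varphi(u)\le e^{-N/18}\le\eps\quad\text{for }u\le2/3,\qquad\varphi(u)\ge1-6(1-u)\quad\text{for all }u.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:key}]
We use two lower bounds on $q$. By Assumption~\ref{ass:min}, $P^{m+L}(x,\cdot)\ge s(x)\nu P^L(\cdot)$, so
\begin{equation}\label{eq:crude}
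q(x,\omega)\ge s(x)B(\omega).
\end{equation}
In the simulation that defines $A(x)$, the two endpoints have laws $P^{m+L}(x,\cdot)$ and $\nu P^L$, and they agree with probability $A(x)$. These laws are therefore within $1-A(x)$ in total variation. Since $0\le r(\cdot,\omega)\le1$,
\begin{equation}\label{eq:fine}
q(x,\omega)\ge B(\omega)-\{1-A(x)\}.
\end{equation}

We must show that $a(x)b(\omega)\le2q(x,\omega)$. If $s(x)<\eps$, then $a(x)=0$. So let $s(x)\ge\eps$. If $\min\{A(x),B(\omega)\}\le2/3$, then \eqref{eq:phi} and \eqref{eq:crude} give
\[
a(x)b(\omega)\le\eps B(\omega)\le q(x,\omega).
\]
Otherwise both $A(x)$ and $B(\omega)$ exceed $2/3$, and \eqref{eq:fine} gives
\[
q(x,\omega)\ge B(\omega)-1/3\ge B(\omega)/2\ge a(x)b(\omega)/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:factory}]
We combine the two-coin method (Gon\c{c}alves et al., 2017) with the random walk and thinning argument of Huber (2016). For $j\ge1$, let $\lambda_j=2^{1-2^{1-j}}$ and $k_j=3\cdot2^j$. Then $\lambda_1=1$, $\lambda_j<2$, and $(\lambda_{j+1}/\lambda_j)^{k_j}=8$.

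Start a walk on the integers at $k=1$, in stage $j=1$. To make a move in stage $j$, choose the $p$-coin with probability $\lambda_j/(1+\lambda_j)$ and the $q$-coin otherwise, and flip it. Repeat the choice and the flip until a flip succeeds. Move down by one if the success came from the $p$-coin, and up by one otherwise. If the walk reaches $0$, return $1$. If it reaches $k_j$, return $0$ with probability $7/8$, and otherwise continue from $k_j$ in stage $j+1$.

Put $u_j=\lambda_jp/q\le2^{-2^{1-j}}$. In stage $j$ a move is downward with probability $u_j/(1+u_j)$. By the concavity of $\tanh$ on $[0,\infty)$ and $\tanh(\frac12\log2)=1/3$, the drift is
\[
\frac{1-u_j}{1+u_j}\ge\tanh(2^{-j}\log2)\ge\frac{2^{1-j}}3.
\]
By Wald's identity, stage $1$ takes at most $15$ moves in expectation. Stage $j\ge2$ is reached with probability at most $8^{1-j}$, and then takes at most $(k_j-k_{j-1})\cdot3\cdot2^{j-1}=9\cdot4^{j-1}$ moves in expectation. The expected total is at most $15+9\sum_{j\ge2}2^{1-j}=24$. Each flip succeeds with probability at least $q/3$, so the expected number of flips is at most $72/q$.

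Consider the process that equals $u_j^k$ while the walk is at $k$ in stage $j$, and equals the output once the algorithm has halted. Its conditional mean is unchanged by a move, because
\[
\frac{u_j}{1+u_j}\,u_j^{k-1}+\frac1{1+u_j}\,u_j^{k+1}=u_j^k.
\]
It is also unchanged at the end of a stage, because $u_{j+1}^{k_j}/8=u_j^{k_j}$. The process is thus a martingale in $[0,1]$ started at $p/q$, and the output has mean $p/q$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:valid} and~\ref{thm:rate}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $X_0=x$. By the Markov property and \eqref{eq:FG}, the pair $(\gamma,\omega)$ in step 1 has law
\[
\iint P^{m+L}(x,dw)\,\nu(dy)\,\overline{\PP}_{w,y}(d\gamma,d\omega)=\PP_\nu(d\omega)\int P^{m+L}(x,dw)\,F(w,\omega;d\gamma).
\]
Therefore
\begin{equation}\label{eq:meet}
{\Pr}_x(\text{step 3 is reached},\ \omega\in d\omega)=q(x,\omega)\,\PP_\nu(d\omega).
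\end{equation}
In particular, $q(x,\omega)>0$ almost surely when step 3 is reached. By Lemma~\ref{lm:key}, Lemma~\ref{lm:factory} then applies. On this event $X_l=\omega_L$. Since $p$ vanishes wherever $q$ does,
\begin{align*}
{\Pr}_x(\delta=1,\ X_l\in E)
&=\int_{\{q(x,\cdot)>0\}}\I\{\omega_L\in E\}\,\frac{p(x,\omega)}{q(x,\omega)}\,q(x,\omega)\,\PP_\nu(d\omega)\\
&=\frac{a(x)}4\int\I\{\omega_L\in E\}\,b(\omega)\,\PP_\nu(d\omega)=h(x)Q(E).
\end{align*}

By \eqref{eq:meet} and Lemma~\ref{lm:factory}, the expected number of flips in step 3 is at most $\int_{\{q>0\}}(72/q)\,q\,d\PP_\nu\le72$. A flip of the $q$-coin costs $l$ steps. To flip the $p$-coin, first flip a $1/4$-coin. Only if it succeeds, make $N$ flips of the $A$-coin and $N+1$ flips of the $B$-coin, which cost at most $N(l+1)+(N+1)l\le4Nl$ steps. Given the past, each flip in step 3 thus has expected cost at most $Nl$. Step 1 costs $L+1\le l$, so the expected total is at most $73Nl$.
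\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Let $\mathcal F_k$ be generated by the path up to time $kl$ and by $\delta_0,\dots,\delta_{k-1}$. By Theorem~\ref{thm:valid},
\begin{equation}\label{eq:cond}
\Pr(\delta_k=1,\ X_{(k+1)l}\in E\mid\mathcal F_k)=h(X_{kl})Q(E).
\end{equation}
The skeleton $\{X_{kl}\}_{k\ge0}$ is Harris ergodic. Its ergodic theorem, and the strong law for the bounded martingale differences $\delta_k-h(X_{kl})$, give
\begin{equation}\label{eq:freq}
\frac1K\sum_{k<K}\delta_k\overset{a.s.}{\to}\pi(h).
\end{equation}
Hence all $T_j$ are finite.

The event $\{T_j=(k+1)l\}$ equals $J\cap\{\delta_k=1\}$, where $J=\{\sum_{i<k}\delta_i=j-1\}\in\mathcal F_k$. Let $J'\in\mathcal F_k$, and let $\Gamma$ be a measurable set of marked paths. The Markov property at time $(k+1)l$ and \eqref{eq:cond} give
\begin{multline*}
\Pr\{J',\ T_j=(k+1)l,\ \text{the marked path from $T_j$ lies in }\Gamma\}\\
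=\E[\I_{J\cap J'}h(X_{kl})]\,{\Pr}_Q(\Gamma)=\Pr\{J',\ T_j=(k+1)l\}\,{\Pr}_Q(\Gamma).
\end{multline*}
This proves the stated law and independence, and hence stationarity of the tours. The first $j-2$ tours end before $T_{j-1}\le T_j-l$, so they are independent of tours $j,j+1,\dots$. The lengths $\tau_1,\dots,\tau_{j-1}$ are functions of $T_1,\dots,T_j$, so the lengths are independent. The strong law gives $T_j/j\to\mu$, and comparison with \eqref{eq:freq} gives $\mu=l/\pi(h)$.

Whether block $k$ starts in tour $j$ is determined by $\mathcal F_k$. Given $\mathcal F_k$, marking this block has expected cost at most $73Nl$. A tour contains $\mu/l$ blocks on average, which gives the cost bound.

(b) Since $\pi P^m=\pi$, we have $\pi(A)=1-\alpha$. By \eqref{eq:phi}, $a\ge\I\{s\ge\eps\}-6(1-A)$, so
\[
\pi(a)\ge\pi(s\ge\eps)-6\alpha.
\]
The coupling that defines $\alpha$ shows that $\Vert\nu P^L-\pi\Vert_{TV}\le\alpha$. The function $w\mapsto\int r(w,\omega)\PP_\nu(d\omega)$ takes values in $[0,1]$ and has $\pi$-mean $1-\alpha$. Its mean under $\nu P^L$, which is $\int B\,d\PP_\nu$, is therefore at least $1-2\alpha$. By \eqref{eq:phi}, $b\ge1-7(1-B)$, so $\bar b\ge1-14\alpha$. The bound follows from $\pi(h)=\pi(a)\bar b/4$. Under the stated conditions it is at least $0.38\times0.72/4>1/15$.
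\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
(a) With $L=\lceil4t\rceil$ we have $\alpha\le e^{-4}<1/50$, and Theorem~\ref{thm:rate} gives the upper bound.

For the lower bound, suppose that a valid procedure has work at most $W<\infty$ on the whole class. Let $\nu$ be the point mass at $0$. In the first chain, every state moves to $0$ and every routine returns $0$. Run the procedure on this chain from its stationary state $X_0=0$. Let $K$ be $l$ plus the number of calls, and let $h_0=\Pr(\delta=1)$. Since $\E K/h_0\le W$,
\begin{equation}\label{eq:null}
h_0\ge1/W\qquad\text{and}\qquad\E(K\mid\delta=1)\le W.
\end{equation}
Only countably many states occur as arguments of calls with positive probability. Choose $u\in(0,1]$ outside this set.

The second chain moves only to $0$ or $u$. It moves to $u$ with probability $1/t$ from any $x\ne u$, and with probability $1-\eps$ from $u$. Couple two copies by a common uniform, and let the conditional routine return $0$ when it is given an impossible move. The copies meet at each step with probability at least $1/t$, so this chain is in the class. Its stationary distribution satisfies $\pi(\{0\})=\eps/(\eps+1/t)\le\eps t$. Let $(h,Q)$ be the pair that the procedure identifies for it. Then $\pi(h)\ge1/W$.

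In the second chain, a transition or call that does not have $u$ as an argument returns $0$ with probability at least $1-1/t$. So any run of length $K$ on the first chain is reproduced on the second with probability at least $(1-1/t)^K$. By Jensen's inequality and \eqref{eq:null},
\[
Q(\{0\})\ge{\Pr}_0(\delta=1,\ X_l=0)\ge h_0(1-1/t)^W\ge W^{-1}e^{-2W/t}.
\]
Integrating \eqref{eq:ident} against $\pi$ gives $\pi(h)Q(\{0\})\le\pi(\{0\})$. Hence $W^2e^{2W/t}\ge1/(\eps t)$. Since $W\le te^{W/t}$, it follows that $e^{4W/t}\ge1/(\eps t^3)\ge\eps^{-1/2}$, as claimed.

(b) Divide $[0,1]$ into $n$ equal intervals, and group these into $k$ classes of equal size. Consider the kernel
\[
P'(x,\cdot)=\eps\nu(\cdot)+(1-\eps)\,\nu(\cdot\mid\text{class of }x),
\]
which has stationary distribution $\nu$. The procedure identifies some pair $(h,Q)$ for $P'$. The states $X_0$ and $X_l$ lie in different classes with probability at most $l\eps$. The measure $h(x)\nu(dx)Q(dy)$ gives mass at most $1/k$ to pairs in the same class. Thus, for every grouping,
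\begin{equation}\label{eq:hidden}
{\Pr}_\nu(\delta=1)\le l\eps+1/k\qquad\text{under }P'.
\end{equation}

Now choose the grouping uniformly at random. Fix $K$, and consider the first $K$ states supplied to the procedure, including the observed block. At any point, at most $2K$ intervals have contained an argument or an output. Given the history and the classes of these intervals, the other intervals are exchangeable. The next draw falls in one of the other intervals with probability at least $1-2Kk/n$, and is then uniform on their union. This holds for either value of the revealed indicator. As $n\to\infty$, the law of this part of the run therefore converges in total variation to its law under the independent sampler.

By \eqref{eq:hidden}, under the independent sampler the procedure returns $1$ after seeing at most $K$ states with probability at most $l\eps+1/k$. Letting $K$ and $k$ tend to infinity gives $\Pr_\nu(\delta=1)\le l\eps$. Hence $W\ge1/\eps$.
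\end{proof}

\section{Proofs of Theorems~\ref{thm:probit} and~\ref{thm:layout}}\label{app:probit}

Let $g(c,u)$ be the $u$-quantile of $\mathrm N(c,1)$ restricted to $(0,\infty)$. Let $\psi$ be the standard normal hazard function, which is positive and strictly increasing. Differentiating $1-\Phi(g-c)=(1-u)\{1-\Phi(-c)\}$ gives
\begin{equation}\label{eq:quantile}
\partial_cg(c,u)=1-\frac{\psi(-c)}{\psi(g(c,u)-c)}\in(0,1),\qquad\int_0^1\partial_cg(c,u)\,du=V(c).
\end{equation}
The second identity holds because the derivative of the mean of a natural exponential family is its variance.

\begin{proof}[Proof of Theorem~\ref{thm:probit}]
We first bound some moments. The marginal density of $\theta$ is proportional to $e^{-U}$, where
\[
U(\theta)=\tfrac12\theta^\top(I-M^\top M)\theta-\sum_{i=1}^n\log\Phi((M\theta)_i)\ge0,\qquad U(0)=n\log2.
\]
Let $\theta^*$ minimize $U$. Strong convexity gives $\Vert\theta^*\Vert^2\le2n\log2/\kappa$. Integration by parts gives $\E_\pi\langle\nabla U(\theta),\theta-\theta^*\rangle=d$, so $\E_\pi\Vert\theta-\theta^*\Vert^2\le d/\kappa$. Writing $S=(n+d)/\kappa$, we obtain
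\[
\E_\pi\Vert M^\top z\Vert^2\le\E_\pi\Vert\theta\Vert^2\le3S.
\]
Take $\eps=2^{-2-d/2}e^{-6S}$. Markov's inequality and \eqref{eq:probitmin} give $\pi(s\ge\eps)\ge1/2$, and $N=\mathcal O(S)$.

By \eqref{eq:quantile}, $\E(\Vert z\Vert^2\mid\theta)\le2n+2\Vert\theta\Vert^2$. So the state has second moment at most $11S$ under $\pi$ and at most $2S$ under $\nu$. If $(X_0,X_0')\sim\pi\otimes\nu$, then $\E\Vert X_0-X_0'\Vert^2\le26S$.

Run the coupling from this pair for infinitely many steps, and condition on the sequence of blocks chosen. Call a $\theta$-update that is immediately followed by a $z$-update a \emph{switch}. Let $\Delta_k$ be the value of $\Delta$ at the $k$th switch. At the first switch, the $z$-blocks either have their initial values or were drawn given the initial $\theta$-blocks. In both cases, \eqref{eq:quantile} gives $\Delta_1\le\Vert X_0-X_0'\Vert$.

Consider a $z$-update from $(\theta,\theta')$, and put $\xi=\theta'-\theta$. Since $(\partial_cg)^2\le\partial_cg$, Jensen's inequality and \eqref{eq:quantile} give
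\[
\E\Vert z-z'\Vert^2\le\int_0^1\xi^\top\{I-H(\theta+v\xi)\}\xi\,dv\le(1-\kappa)\Vert\xi\Vert^2.
\]
If $\Delta_k>1/100$, the $k$th switch leaves $\Vert\theta-\theta'\Vert=\Delta_k$. The value $\Delta_{k+1}$ is determined by the last of the $z$-updates that follow, so its conditional second moment is at most $(1-\kappa)\Delta_k^2$. Therefore
\[
\Pr(\Delta_1,\dots,\Delta_k>1/100)\le10^4\cdot26S\,(1-\kappa)^{k-1}.
\]
This is at most $1/200$ for $k=k_0:=1+\lceil\kappa^{-1}\log(6\cdot10^7S)\rceil$.

At the first switch with $\Delta_k\le1/100$, the $\theta$-blocks fail to agree with probability at most $\Delta_k/\sqrt{2\pi}\le1/200$. If they agree, the next update makes the $z$-blocks agree, and the chains stay together.

Finally, take $L=32k_0$. By splitting the steps into consecutive pairs, the number of switches completed by time $L$ is at least a Binomial$(16k_0,1/4)$ variable. By Hoeffding's inequality it is below $k_0$ with probability at most $e^{-9k_0/8}\le1/200$. Altogether $\alpha\le3/200$, and Theorem~\ref{thm:rate} gives $\mu\le15(2+64k_0)$.
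\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:layout}]
Here $H(\theta)$ is diagonal, with entries $1-\{V(\theta_j/\sqrt2)+V(-\theta_j/\sqrt2)\}/2$. The function $V$ is continuous, is less than $1$, and tends to $0$ at $-\infty$. So $\kappa$ can be taken to be an absolute constant, and the claims about Algorithm~\ref{alg} follow from Theorems~\ref{thm:rate} and~\ref{thm:probit}.

The target is a product of $d$ identical factors, each consisting of one coordinate $\theta_j$ and two latent variables. The law of $\theta_j$ is symmetric. For one factor, let $f=\mathrm{sign}(\theta_j)$, and let $\mathcal Kf=\E\{\E(f\mid z)\mid\theta_j\}$. The operator $\mathcal K$ is self-adjoint with spectrum in $[0,1]$, and
\[
\rho:=\langle f,\mathcal Kf\rangle=\E\{\E(f\mid z)^2\}\in(0,1).
\]

Start the chain from $\pi$, and let $\theta$ and $\theta'$ be its $\theta$-blocks at times $0$ and $l$. Given the sequence of blocks chosen, the factors evolve independently. Repeated updates of one block act as a single update. Hence, for some $i\le l$ that depends on this sequence, the conditional mean of $\mathrm{sign}(\theta_j)\mathrm{sign}(\theta_j')$ is
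\[
\langle f,\mathcal K^if\rangle\ge\rho^i\ge\rho^l,
\]
by Jensen's inequality for the spectral measure of $f$. Under $\pi\otimes\pi$ the mean is $0$. Let $E$ be the set of pairs of states with $d^{-1}\sum_j\mathrm{sign}(\theta_j)\mathrm{sign}(\theta_j')\ge\rho^l/2$, and let $\eta=\exp(-d\rho^{2l}/8)$. Hoeffding's inequality gives
\[
{\Pr}_\pi\{(X_0,X_l)\notin E\}\le\eta\qquad\text{and}\qquad(\pi\otimes\pi)(E)\le\eta.
\]

Suppose that $\pi(h)>0$. The measure $h(x)\pi(dx)Q(dy)$ has mass $\pi(h)$ and is dominated by the law of $(X_0,X_l)$. Since $\pi(h)Q\le\pi$, it is also dominated by $(\pi\otimes\pi)/\pi(h)$. Using the first bound outside $E$ and the second on $E$ gives $\pi(h)\le\eta+\eta/\pi(h)$. Thus $\pi(h)^2\le2\eta$, which is \eqref{eq:small}.

If $\rho^{2l}\ge d^{-1/2}$, then $l/\pi(h)\ge e^{\sqrt d/16}/\sqrt2$. Otherwise $l/\pi(h)\ge l\ge\log d/\{4\log(1/\rho)\}$. In either case the mean tour length is at least a constant times $\log d$.
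\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.}, 88:669--679.
\item Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
\item Athreya, K. B. and Ney, P. (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.}, 245:493--501.
\item Banerjee, A. and Vats, D. (2022). Multivariate strong invariance principles in Markov chain Monte Carlo. arXiv:2211.06855.
\item Bertail, P. and Cl\'emen\c{c}on, S. (2006). Regenerative block bootstrap for Markov chains. \emph{Bernoulli}, 12:689--712.
\item Bou-Rabee, N., Eberle, A., and Zimmer, R. (2020). Coupling and convergence for Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.}, 30:1209--1250.
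\item Brockwell, A. E. and Kadane, J. B. (2005). Identification of regeneration times in MCMC simulation, with application to adaptive schemes. \emph{J. Comput. Graph. Statist.}, 14:436--458.
\item Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. \emph{Ann. Appl. Probab.}, 8:131--162.
\item Gilks, W. R., Roberts, G. O., and Sahu, S. K. (1998). Adaptive Markov chain Monte Carlo through regeneration. \emph{J. Amer. Statist. Assoc.}, 93:1045--1054.
\item Glynn, P. W. (2011). Wide-sense regeneration for Harris recurrent Markov processes: an open problem. \emph{Queueing Syst.}, 68:305--311.
\item Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.}, 51A:377--389.
\item G\"obel, A., Liu, J., Manurangsi, P., and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.
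\item Gon\c{c}alves, F. B., \L atuszy\'nski, K., and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Braz. J. Probab. Stat.}, 31:732--745.
\item Henderson, S. G. and Glynn, P. W. (2001). Regenerative steady-state simulation of discrete-event systems. \emph{ACM Trans. Model. Comput. Simul.}, 11:313--345.
\item Hobert, J. P., Jones, G. L., Presnell, B., and Rosenthal, J. S. (2002). On the applicability of regenerative simulation in Markov chain Monte Carlo. \emph{Biometrika}, 89:731--743.
\item Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, 25:577--591.
\item Jacob, P. E., O'Leary, J., and Atchad\'e, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Stat. Soc. B}, 82:543--600.
\item Johnson, V. E. (1998). A coupling-regeneration scheme for diagnosing convergence in Markov chain Monte Carlo algorithms. \emph{J. Amer. Statist. Assoc.}, 93:238--248.
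\item Lee, A., Doucet, A., and \L atuszy\'nski, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.
\item Mykland, P., Tierney, L., and Yu, B. (1995). Regeneration in Markov chain samplers. \emph{J. Amer. Statist. Assoc.}, 90:233--241.
\item Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318.
\item Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 9:223--252.
\item Qin, Q. and Hobert, J. P. (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis. \emph{Ann. Appl. Probab.}, 31:1633--1659.
\item Qin, Q. and Hobert, J. P. (2022). Wasserstein-based methods for convergence complexity analysis of MCMC with applications. \emph{Ann. Appl. Probab.}, 32:124--166.
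\item Roberts, G. O. and Rosenthal, J. S. (2001). Small and pseudo-small sets for Markov chains. \emph{Stoch. Models}, 17:121--145.
\item Roy, V. and Hobert, J. P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. \emph{J. R. Stat. Soc. B}, 69:607--623.
\item Wilson, D. B. (2000). How to couple from the past using a read-once source of randomness. \emph{Random Structures Algorithms}, 16:85--113.
\end{list}

\end{document}
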